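\documentclass[final,1p,times,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,url}

\let\set\mathbb
\def\i{\mathrm{i}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\begin{frontmatter}

\title{Nearly Optimal Matrix Multiplication Schemes\\ for Long Formats of Polynomial Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  We determine up to a factor $m^\varepsilon$ by how much the rank of the matrix
  multiplication format $(n,m,p)$ exceeds $mp$, provided that $m$ is large,
  $2\leq n\leq m$, and $p$ is at least a sufficiently large fixed power of~$m$.
  The excess is $n(m/n)^{1/q}p$, where $q\leq\infty$ is the size of the smallest
  residue field of the coefficient ring. This ring may be any field, any local
  ring, or any subring of~$\set Q$.
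\end{abstract}

\end{frontmatter}

\section{Introduction}

The algorithm of \cite{strassen69} has integer coefficients, so it can be used
over every ring. For many of its recent successors, the coefficients are more of
an issue. The flip graph method of \cite{kauers23} finds schemes over the field
$\set Z_2$ with two elements and then tries to carry them over to $\set Q$ by
Hensel lifting. \cite{kauerswood25} improved about thirty rank bounds in this
way, by extending, projecting, and merging schemes of different formats. Some of
their schemes seem to exist only modulo~2, and others were lifted at the price
of denominators such as 3, 5, 7, or~11. As they point out, a scheme with an even
denominator is out of reach of this approach. Several record schemes contain
$\frac12$, and attempts to remove it have failed
\citep{novikov25,dumas25,moran26,perminov26}. On the other hand, the searches of
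Kauers and Wood over $\set Z_3$ and $\set Z_5$ produced no improvement.

Two questions suggest themselves. How many multiplications is a denominator
worth? And how large must the formats get before we can do almost no better than
to merge the schemes we already have? We answer both questions for formats in
which one dimension is a large power of another.

Let $K$ be a nonzero commutative ring. A \emph{scheme} of format $(n,m,p)$ and
rank $r$ over $K$ is an identity
\[
  AB=\sum_{i=1}^r\alpha_i(A)\,\beta_i(B)\,C_i
  \qquad(A\in K^{n\times m},\ B\in K^{m\times p})
\]
with linear forms $\alpha_i,\beta_i$ and matrices $C_i\in K^{n\times p}$. We
write $R_K(n,m,p)$ for the smallest possible~$r$. This number does not depend on
the order of $n,m,p$. It is at least $mp$, the number of entries of~$B$, and we
call
\[
  \Delta_K(n,m,p)=\frac{R_K(n,m,p)-mp}{p}
\]
the \emph{overhead} per column.

For $n=2$, the schemes of \cite{hopcroft71} have an overhead of about $m/2$.
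\cite{brockett76} brought it down to $o(m)$ for $p=m$ and $n=m^{o(1)}$, over
fields of characteristic other than two. Most of the later work on rectangular
formats, starting with \cite{coppersmith82} and \cite{lotti83}, is about the
exponent of the rank. Building on the bound $9/4$ of \cite{openai26} for square
matrices, \cite{uznanski26} and \cite{amanov26} showed that the format
$(m^\gamma,m,m^c)$ with $c\geq1$ has rank $m^{1+c+o(1)}$ over every field if
$\gamma\leq c/(c+1)$. \cite{lee26} obtained rank $O(m^2)$ for $c=1$ and
$\gamma<0.172$. Estimates of this kind do not determine the overhead. They also
cannot distinguish a field from its extensions, because the exponents do not
change when the field is extended \citep{schoenhage81}. In the other direction,
the overhead is at least $n-1$ by a result of \cite{blaeser99}, and
\cite{yang26} proved that it is at least~2 for $n=2$ and $p\geq m\geq4$. Lower
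bounds that make use of a small ground field were given by \cite{hopcroft71} for
small formats and by \cite{shpilka03} for square formats.

To state our result, let $q(K)$ be the smallest size of a residue field
$K/\mathfrak m$, with $q(K)=\infty$ if all residue fields are infinite. By
\emph{nodes} we mean elements of $K$ whose pairwise differences are invertible.
We call $K$ \emph{admissible} if it contains $q$ nodes for every integer
$q\leq q(K)$. Fields and local rings such as
$\set Z_{2^\ell}=\set Z/2^\ell\set Z$ are admissible, because we can take
elements with distinct residues. Every subring of $\set Q$ is admissible too.
Here $q(K)$ is the smallest prime that is not invertible in~$K$, and
$0,1,\dots,q-1$ are nodes.

\begin{theorem}\label{thm:main}
  Let $K$ be admissible, let $q=q(K)$, and let $\varepsilon>0$. There is a
  constant~$c$, depending only on $q$ and~$\varepsilon$, such that for all
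  $m\geq c$, all $n$ with $2\leq n\leq m$, and all $p\geq m^c$,
  \[
    \tfrac17\,n\Bigl(\frac mn\Bigr)^{1/q}
    \ \leq\ \Delta_K(n,m,p)\ \leq\
    m^{\varepsilon}\,n\Bigl(\frac mn\Bigr)^{1/q}.
  \]
  For $q=\infty$, the exponent $1/q$ is read as~$0$.
\end{theorem}

For instance, polynomially many columns suffice to multiply by a $2\times m$
matrix with $m+m^{1/2+\varepsilon}$ multiplications per column over~$\set Z$,
with $m+m^{1/3+\varepsilon}$ over $\set Z[\frac12]$, and with
$m+m^{\varepsilon}$ over~$\set Q$. The exponents $1/2$ and $1/3$ cannot be
lowered, however many columns there are.

The main content of the theorem is that the upper bound is reached with
polynomially many columns, and with no denominators other than the differences
of the nodes. The schemes are described in Section~\ref{sec:2}, their parameters
are chosen in Section~\ref{sec:3}, and they are merged in Section~\ref{sec:4}.
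The construction uses three earlier ideas. Products are kept apart by giving one
factor a set of coordinates and the other factor its complement, as in
\cite{cohn05}. Families of sets with small intersections keep the number of
variables logarithmic, as in \cite{nisan94}. And the computation is restricted
to the tail of a weight distribution, where the boundary layers dominate, as in
\cite{lee26}. The short proof of the lower bound is in Section~\ref{sec:5}.
Consequences for denominators and for Hensel lifting are collected in
Section~\ref{sec:6}.

\section{Sharing the Unwanted Terms}\label{sec:2}

We encode matrices as polynomials and multiply these by evaluation and
interpolation. If every variable only takes the values $0$ and~$1$, we may
compute modulo $z_i^2-z_i$. We then have
\[
  (a_1z_1+a_2z_2)(b_1z_2+b_2z_1)
  =(a_1b_1+a_2b_2)\,z_1z_2+a_1b_2\,z_1+a_2b_1\,z_2 .
\]
The leading coefficient is an inner product, and the unwanted terms are one
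degree lower. If $2$ is invertible, we can use the values $0,1,-1$ and compute
modulo $z_i^3-z_i$. Now
\[
  (a_1z_1+a_2z_2)(b_1z_1z_2^2+b_2z_1^2z_2)
  =(a_1b_1+a_2b_2)\,z_1^2z_2^2+(a_1b_2+a_2b_1)\,z_1z_2 ,
\]
so the unwanted terms are two degrees lower. We will carry out many such
products at once, each with its own leading monomials. Their unwanted terms all
end up among the monomials of low degree, of which there are comparatively few.

From here to the end of Section~\ref{sec:4}, let $q\geq2$ be an integer and let
$\omega_0,\dots,\omega_{q-1}\in K$ be nodes. Put
$F(z)=(z-\omega_0)\cdots(z-\omega_{q-1})$. Let $e_{q-2}$ be the quotient of $F$
upon division by~$z^2$, let $e_{q-1}=z\,e_{q-2}$, and let $e_i=z^i$ for
$0\leq i<q-2$. Then every $e_i$ is monic of degree~$i$, and
\begin{equation}\label{eq:rules}
  z\,e_{q-2}=e_{q-1},\qquad
  z\,e_{q-1}\equiv\text{a polynomial of degree at most $1$}\pmod F .
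\end{equation}
We work in the ring
\[
  P=K[z_1,\dots,z_N,y_1,\dots,y_{N'}]\big/
  \bigl\langle F(z_1),\dots,F(z_N),\,y_1^2-y_1,\dots,y_{N'}^2-y_{N'}\bigr\rangle .
\]
Write $[N]=\{1,\dots,N\}$ and $E=\{0,\dots,q-1\}^N$. For $\kappa\in E$, let
$|\kappa|=\sum_i\kappa_i$ and $e_\kappa=\prod_i e_{\kappa_i}(z_i)$. Let $E_d$ be
the set of all $\kappa\in E$ with $|\kappa|\leq d$. For an index set $I$, let
$z^I=\prod_{i\in I}z_i$ and $y^I=\prod_{i\in I}y_i$. Finally, let
$P_d\subseteq P$ be the image of the polynomials whose total degree in the $z_i$
is at most~$d$. As $F$ and the $e_i$ are monic, the products $e_\kappa y^I$ form
a $K$-basis of~$P$, and those with $\kappa\in E_d$ form a basis of~$P_d$.
Coordinates will always refer to this basis.

\begin{lemma}\label{lem:interpol}
  The coordinates of an element of $P_d$ are fixed $K$-linear combinations of
  its values at the $2^{N'}|E_d|$ points with
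  $z=(\omega_{\kappa_1},\dots,\omega_{\kappa_N})$, $\kappa\in E_d$, and
  $y\in\{0,1\}^{N'}$.
\end{lemma}
\begin{proof}
  Another basis of $P_d$ consists of the Newton polynomials
  $y^I\prod_{i=1}^N\prod_{j<\kappa_i}(z_i-\omega_j)$ with $\kappa\in E_d$ and
  $I\subseteq[N']$. Evaluate such a polynomial at the point given by
  $\kappa'\in E_d$ and the indicator vector of a set~$I'$. The value is zero
  unless $\kappa\leq\kappa'$ componentwise and $I\subseteq I'$. For
  $(\kappa,I)=(\kappa',I')$, it is a product of differences of distinct nodes.
  The evaluation matrix is therefore triangular with units on the diagonal, so
  it is invertible over~$K$.
\end{proof}

Suppose that the coordinates of $f\in P$ are linear forms in the entries of~$A$,
that those of $h\in P$ are linear forms in the entries of~$B$, and that
$fh\in P_d$. Every value of $fh$ is a linear form in $A$ times a linear form
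in~$B$. By the lemma, we get all coordinates of $fh$ with $2^{N'}|E_d|$
multiplications. As usual, additions and multiplications by elements of $K$ are
not counted.

The construction needs sets $G_1,\dots,G_L\subseteq[N]$ and, for each~$\ell$,
sets $T_{\ell,1},\dots,T_{\ell,n}\subseteq G_\ell$, such that for certain
integers $g,k,u,v$ we have
\begin{equation}\label{eq:sets}
  \begin{aligned}
    |G_\ell|&=g, &\qquad |G_\ell\cap G_{\ell'}|&\leq v\quad(\ell\neq\ell'),\\
    |T_{\ell,j}|&=k, &\qquad |T_{\ell,j}\cap T_{\ell,j'}|&\leq u\quad(j\neq j').
  \end{aligned}
\end{equation}
We say that $\kappa\in E$ is \emph{full} on $G_\ell$ if $\kappa_i=q-1$ for all
$i\in G_\ell$. Given an integer~$d$, define
\begin{align*}
  W&=\{\,\kappa\in E_d:\ |\kappa|>d-(q-1)(k-u)
       \text{ and $\kappa$ is full on some $G_\ell$}\,\},\\
  X_\ell&=\{\,\kappa\in E_{d+k}:\ \text{$\kappa$ is full on $G_\ell$}\,\}.
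\end{align*}
We abbreviate $\binom g{\leq v}=\sum_{i\leq v}\binom gi$.

\begin{proposition}\label{prop:scheme}
  Suppose that \eqref{eq:sets} holds and that $W$ is not empty. Let
  $0\leq s\leq g$ and $p_0=2^{N-s}|W|$. Then
  \[
    \frac{R_K(2^s,n,p_0)}{p_0}\ \leq\
    2^s\,\frac{|E_d|}{|W|}
    +n\binom g{\leq v}^2\,\sum_{\ell=1}^L\frac{|X_\ell|}{|W|}.
  \]
\end{proposition}
\begin{proof}
  Take $N'=N$. Split $W$ into disjoint sets $W_1,\dots,W_L$ such that every
  $\kappa\in W_\ell$ is full on~$G_\ell$. For each $\ell$, choose a subset
  $S_\ell\subseteq G_\ell$ of size~$s$, and list the subsets of $S_\ell$ as
  $I_{\ell,1},\dots,I_{\ell,2^s}$.

  Let $A=(a_{i,j})$ be a $2^s\times n$ matrix and let $B$ be an $n\times p_0$
  matrix. We label the columns of $B$ by the pairs $(\kappa,J)$ with
  $\kappa\in W_\ell$ and $J\subseteq[N]\setminus S_\ell$ for some~$\ell$. For
  $\kappa\in W_\ell$, let $\kappa^{(j)}$ be obtained from $\kappa$ by lowering
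  the entries with index in $T_{\ell,j}$ from $q-1$ to $q-2$. Define
  \[
    f_\ell=\sum_{i=1}^{2^s}\sum_{j=1}^n a_{i,j}\,z^{T_{\ell,j}}y^{I_{\ell,i}},
    \qquad
    h_{\ell,j}=\sum_{\kappa\in W_\ell}\ \sum_{J\subseteq[N]\setminus S_\ell}
       b_{j,(\kappa,J)}\,e_{\kappa^{(j)}}\,y^J ,
  \]
  and put $f=\sum_\ell f_\ell$, $h=\sum_{\ell,j}h_{\ell,j}$, and
  \begin{equation}\label{eq:H}
    H=\sum_{\ell,j}f_\ell\,h_{\ell,j}=fh-\sum_{\ell,j}(f-f_\ell)\,h_{\ell,j}.
  \end{equation}

  We first show that $H\in P_d$ and that the entries of $AB$ are among the
  coordinates of~$H$. Let $\kappa\in W_\ell$. The first rule in \eqref{eq:rules}
  gives $z^{T_{\ell,j}}e_{\kappa^{(j)}}=e_\kappa$. For $j\neq j'$, compare
  $z^{T_{\ell,j}}e_{\kappa^{(j')}}$ with $e_\kappa$ one variable at a time. On
  $T_{\ell,j}\setminus T_{\ell,j'}$, the degree drops from $q-1$ to at most~$1$,
  by the second rule. On $T_{\ell,j'}\setminus T_{\ell,j}$, it drops from $q-1$
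  to $q-2$. All other factors agree. Each of the two sets has at least $k-u$
  elements, so the product belongs to $P_{d'}$, where $d'=d-(q-1)(k-u)$. Hence
  \[
    H\equiv\sum_{\ell=1}^L\ \sum_{\kappa\in W_\ell}\ \sum_{i=1}^{2^s}\
       \sum_{J\subseteq[N]\setminus S_\ell}
       (AB)_{i,(\kappa,J)}\;e_\kappa\,y^{I_{\ell,i}\cup J}\pmod{P_{d'}} .
  \]
  The basis elements on the right are pairwise distinct, and they satisfy
  $d'<|\kappa|\leq d$. This proves the claim.

  Next we compute the correction terms in~\eqref{eq:H}. Fix $\ell$ and~$j$. Let
  $P'$ be the subring of $P$ generated over $K$ by the $z_i$ with
  $i\notin G_\ell$ and the $y_i$ with $i\notin S_\ell$. All $\kappa\in W_\ell$
  agree on~$G_\ell$, so
  \[
    h_{\ell,j}=h'\cdot\prod_{i\in T_{\ell,j}}e_{q-2}(z_i)
       \prod_{i\in G_\ell\setminus T_{\ell,j}}e_{q-1}(z_i)
  \]
  for some $h'\in P'$ of degree at most $d-(q-1)g$ in the~$z_i$. Every monomial
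  of $f-f_\ell$ takes all its indices from a single $G_{\ell'}$ with
  $\ell'\neq\ell$. By \eqref{eq:sets}, we can therefore write
  \[
    f-f_\ell=\sum_{I,I'}z^I y^{I'}f_{I,I'},
  \]
  where $I\subseteq G_\ell$ and $I'\subseteq S_\ell$ have at most $v$ elements
  and each $f_{I,I'}\in P'$ has degree at most $k$ in the~$z_i$. There are at
  most $\binom g{\leq v}^2$ summands. Each product $f_{I,I'}h'$ lies in $P'$ and
  has degree at most $d+k-(q-1)g$ in the~$z_i$. The exponent vectors on
  $[N]\setminus G_\ell$ that obey this degree bound are in bijection
  with~$X_\ell$. Lemma~\ref{lem:interpol}, applied to~$P'$, shows that such a
  product takes $2^{N-s}|X_\ell|$ multiplications. The coordinates of
  $(f-f_\ell)h_{\ell,j}$ are linear combinations of the coordinates of these
  products. Altogether, the correction terms take at most
  \[
    n\binom g{\leq v}^2\,2^{N-s}\sum_{\ell=1}^L|X_\ell|
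  \]
  multiplications.

  Once they are known, \eqref{eq:H} gives the value of $H$ at any of the points
  of Lemma~\ref{lem:interpol} with one further multiplication, the value of $f$
  times the value of~$h$. Since $H\in P_d$, we need $2^N|E_d|$ values in order
  to recover $H$, and with it~$AB$. Adding the two counts and dividing by $p_0$
  completes the proof.
\end{proof}

\section{Choosing the Sets}\label{sec:3}

We will arrange that $|E_d|$ roughly doubles when $d$ increases by one. The
first term in Proposition~\ref{prop:scheme} is then about
$2^s(1+2^{-(q-1)k})$, and the second is about $n2^k$. For $2^s=m$, the two
contributions to the overhead are equal when $2^k=(m/n)^{1/q}$. This explains
the exponent in Theorem~\ref{thm:main}.

For these estimates to hold, nearly every $\kappa\in E_d$ must be full on
some~$G_\ell$, but on average not on many of them. Moreover, the format has
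polynomial size only if $N=O(\log m)$. Random sets meet all these requirements.
We use the following standard estimate.

\begin{lemma}\label{lem:random}
  Let $L,N,v,w$ be positive integers with $N\geq w\,(2^{w+1}L^2)^{1/v}$. Choose
  $L$ subsets of $[N]$ of size $w$ independently and uniformly at random. With
  probability at least $\frac34$, any two of them have at most $v$ common
  elements.
\end{lemma}
\begin{proof}
  A random subset contains $v$ given elements with probability at most
  $(w/N)^v$. Two of the subsets thus have $v$ or more common elements with
  probability at most $2^w(w/N)^v\leq 1/(2L^2)$. There are fewer than $L^2/2$
  pairs.
\end{proof}

\begin{proposition}\label{prop:block}
  Let $0<\eta\leq1$. For all sufficiently large~$m$, all $n$ with
  $2\leq n\leq m$, and all $s\geq0$ with $2^s\leq m$, there is a positive
  integer $p_0\leq m^{O(1)}$ such that
  \[
    \frac{R_K(2^s,n,p_0)}{p_0}\ \leq\
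    2^s+O\Bigl(m^{5\eta}(\log m)^2\;n\Bigl(\frac mn\Bigr)^{1/q}\Bigr).
  \]
  The threshold for $m$ and the implied constants depend only on $q$ and~$\eta$.
\end{proposition}
\begin{proof}
  Let $\lambda=\lceil\log_2m\rceil$ and $\Phi=n(m/n)^{1/q}$. Note that
  $1\leq\Phi\leq m$. All constants below depend only on $q$ and~$\eta$.

  \emph{The small sets.} Put
  \[
    u=\lceil\eta\lambda\rceil,\qquad
    k=2u+\Bigl\lceil\frac1q\log_2\frac mn\Bigr\rceil\leq3\lambda,\qquad
    c_1=\lceil3\cdot2^{6/\eta}\rceil,\qquad g=c_1\lambda .
  \]
  Then $g\geq k\,(2^{k+1}n^2)^{1/u}$. By Lemma~\ref{lem:random}, every set of
  size $g$ has $n$ subsets of size $k$ whose pairwise intersections have at most
  $u$ elements. This provides the $T_{\ell,j}$, whatever the $G_\ell$ will be.
  We also have $s\leq\lambda\leq g$.

  Choose a constant $\eta'\in(0,1)$ with $(3c_1/\eta')^{\eta'}\leq2^{\eta/2}$,
  and put $v=\lceil\eta'\lambda\rceil$. For large~$m$,
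  \begin{equation}\label{eq:binom}
    \binom g{\leq v}\leq\Bigl(\frac{3g}v\Bigr)^v
    \leq\Bigl(\frac{3c_1}{\eta'}\Bigr)^{\eta'\lambda+1}\leq2^{\eta\lambda}.
  \end{equation}

  \emph{The large sets.} Let $\sigma=1/(2^q-1)$. Choose a constant
  $\theta\in(0,\frac12)$ with $(1-2\theta)^{c_1}\geq2^{-\eta}$, and put
  \[
    L=\bigl\lceil2\lambda\,2^{\eta\lambda}\sigma^{-g}\bigr\rceil .
  \]
  Both $g$ and $\log L$ are $O(\lambda)$, and $v\geq\eta'\lambda$. We can
  therefore choose an integer constant $c_2$ such that $N=c_2\lambda$ satisfies
  \begin{equation}\label{eq:N}
    N\geq g\,(2^{g+1}L^2)^{1/v},\qquad
    \theta\sigma N\geq g,\qquad
    \theta^2\sigma N\geq4\lambda .
  \end{equation}
  Let $\mu$ be the probability measure on $E$ for which $\mu(\kappa)$ is
  proportional to $2^{-|\kappa|}$. Under~$\mu$, the entries of $\kappa$ are
  independent, and each is equal to $q-1$ with probability~$\sigma$. By the
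  Chernoff bound, the vectors with fewer than $(1-\theta)\sigma N$ such entries
  have measure at most $\exp(-\theta^2\sigma N/2)\leq\exp(-2\lambda)$.

  Now choose $G_1,\dots,G_L$ of size $g$ independently and uniformly at random.
  A fixed vector with at least $(1-\theta)\sigma N$ entries $q-1$ is full on
  $G_\ell$ with probability at least
  \[
    \Bigl(\frac{(1-\theta)\sigma N-g}N\Bigr)^g
    \geq\bigl((1-2\theta)\sigma\bigr)^g\geq2^{-\eta\lambda}\sigma^g .
  \]
  The probability that it is full on none of them is thus at most
  $\exp(-2\lambda)$. Let $E^*$ be the set of all $\kappa\in E$ that are full on
  no~$G_\ell$. We have shown that the expected value of $\mu(E^*)$ is at most
  $2\exp(-2\lambda)$. By Markov's inequality, with probability at least
  $\frac12$ we have
  \begin{equation}\label{eq:missed}
    \mu(E^*)\leq4\exp(-2\lambda)\leq1/m .
  \end{equation}
  By Lemma~\ref{lem:random} and \eqref{eq:N}, the $G_\ell$ satisfy
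  \eqref{eq:sets} with probability at least~$\frac34$. We fix a choice for which
  both \eqref{eq:sets} and \eqref{eq:missed} hold.

  \emph{The degree.} Let $d$ be a most likely value of $|\kappa|$ under~$\mu$,
  and let $\mu_0$ be the measure of a single vector with $|\kappa|=d$. There are
  at most $qN$ possible values, so $\mu_0|E_d|\geq1/(qN)$. For any integer~$j$,
  every element of $E_{d+j}$ has measure at least $2^{-j}\mu_0$. It follows that
  \begin{equation}\label{eq:count}
    |X|\leq qN\,2^j\mu(X)\,|E_d|
    \qquad\text{for all $j\in\set Z$ and all $X\subseteq E_{d+j}$.}
  \end{equation}

  \emph{The cost.} Every element of $E_d\setminus W$ belongs to
  $E_{d-(q-1)(k-u)}$ or to $E^*\cap E_d$. The choice of $k$ gives
  $2^{-(q-1)(k-u)}\leq m^{-\eta}(n/m)^{1-1/q}=m^{-\eta}\Phi/m$. From
  \eqref{eq:missed} and \eqref{eq:count} we get
  \[
    \delta:=\frac{|E_d\setminus W|}{|E_d|}\leq qN\,\frac{m^{-\eta}\Phi+1}m .
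  \]
  For large $m$ this implies $\delta\leq\frac12$. In particular, $W$ is not
  empty, and
  \[
    2^s\,\frac{|E_d|}{|W|}\leq2^s(1+2\delta)\leq2^s+4qN\Phi .
  \]
  Furthermore, $\mu(X_\ell)\leq\sigma^g$, $L\sigma^g\leq3\lambda2^{\eta\lambda}$,
  and $2^k\leq2^{2\eta\lambda+3}(m/n)^{1/q}$. Together with \eqref{eq:binom} and
  \eqref{eq:count}, this yields
  \[
    n\binom g{\leq v}^2\,\sum_{\ell=1}^L\frac{|X_\ell|}{|W|}
    \leq n\,2^{2\eta\lambda}\cdot2qN\,2^k\,L\sigma^g
    \leq48\,qN\lambda\,2^{5\eta\lambda}\,\Phi .
  \]
  Since $N=c_2\lambda$ and $2^\lambda\leq2m$, Proposition~\ref{prop:scheme}
  gives the claimed bound, with $p_0=2^{N-s}|W|\leq(2q)^N\leq m^{O(1)}$.
\end{proof}

\section{Merging the Pieces}\label{sec:4}

All other formats are reached with two of the operations used by
\cite{kauerswood25}. Schemes whose formats agree in two dimensions can be
merged, which adds their ranks. A scheme can also be projected to a smaller
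format by setting variables to zero.

\begin{theorem}\label{thm:upper}
  For every integer $q\geq2$ and every $\varepsilon>0$, there is a constant $c$
  with the following property. If $K$ contains $q$ nodes, $m\geq c$,
  $2\leq n\leq m$, and $p\geq m^c$, then
  \[
    \Delta_K(n,m,p)\leq m^\varepsilon\,n\Bigl(\frac mn\Bigr)^{1/q}.
  \]
\end{theorem}
\begin{proof}
  Let $\eta=\min(1,\varepsilon/6)$ and $\Phi=n(m/n)^{1/q}$. Write $m$ as a sum
  of $O(\log m)$ powers of two. For each summand~$2^s$,
  Proposition~\ref{prop:block} provides a scheme of some format $(2^s,n,p_0)$.
  Its rank is at most $m^{O(1)}$, and hence at most $p$ if $c$ is large enough.
  We merge $\lceil p/p_0\rceil$ copies of it and project to the format
  $(2^s,n,p)$. Rounding up costs at most one copy, so the result has rank at
  most
  \[
    \bigl(2^s+O(m^{5\eta}(\log m)^2\Phi)\bigr)\,p+p .
  \]
  Merging these schemes for all the summands $2^s$ gives
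  \[
    R_K(n,m,p)=R_K(m,n,p)\leq mp+O\bigl(m^{5\eta}(\log m)^3\Phi\bigr)\,p .
  \]
  For large $m$, the last term is at most $m^\varepsilon\Phi p$.
\end{proof}

This is the upper bound of Theorem~\ref{thm:main} when $q(K)$ is finite. When
$q(K)=\infty$, we apply Theorem~\ref{thm:upper} with $\varepsilon/2$ in place of
$\varepsilon$ and with an integer $q\geq\max(2,2/\varepsilon)$.

\section{Coefficient Domains with a Small Residue Field}\label{sec:5}

It remains to show that no scheme, however long, has a much smaller overhead.
Like \cite{yang26}, we write a scheme as a factorization through a diagonal
matrix. Over a field with $q$ elements, we can then take the $q$th power of this
matrix. Part~(a) of the next theorem is contained in the bound of
\cite{blaeser99}. We include the argument because part~(b) starts in the same
way.

\begin{theorem}\label{thm:lower}
  Let $2\leq n\leq m$ and $p\geq1$.
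  \begin{enumerate}
  \item[(a)] For every $K$, we have $\Delta_K(n,m,p)\geq n-1$.
  \item[(b)] If $K$ has a residue field with $q<\infty$ elements, then
    $\Delta_K(n,m,p)\geq\frac17\,n(m/n)^{1/q}$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  Ring homomorphisms map schemes to schemes. We may therefore assume that $K$ is
  an infinite field in~(a) and a field with $q$ elements in~(b). Take a scheme
  of minimal rank~$r$. The linear map $B\mapsto AB$ has the matrix
  $A\otimes I_p$, so the scheme amounts to an identity
  \begin{equation}\label{eq:factor}
    A\otimes I_p=V\,D(A)\,U,\qquad
    D(A)=\operatorname{diag}\bigl(\alpha_1(A),\dots,\alpha_r(A)\bigr),
  \end{equation}
  with $U\in K^{r\times mp}$ and $V\in K^{np\times r}$. Only $B=0$ is
  annihilated by all~$A$, so $U$ has rank~$mp$. The products $AB$ span
  $K^{n\times p}$, so $V$ has rank~$np$. The left kernel of $U$ has dimension
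  $r'=r-mp$, and our task is to bound $r'/p$ from below.

  (a) No $\alpha_i$ is zero, the matrices of rank one span $K^{n\times m}$, and
  $K$ is infinite. Hence $D(A)$ is invertible for a generic matrix $A$ of rank
  one. Choose $Q\in K^{(n-1)\times n}$ of rank $n-1$ with $QA=0$. Then
  $(Q\otimes I_p)VD(A)$ has rank $(n-1)p$, and by \eqref{eq:factor} its rows lie
  in the left kernel of~$U$. Thus $r'\geq(n-1)p$.

  (b) Let $K'$ be the field with $q^2$ elements, let $\xi\in K'\setminus K$, and
  let $S=K'[x_1,\dots,x_m]$. Both sides of \eqref{eq:factor} are linear in~$A$,
  so the identity also holds for matrices $A$ over~$S$. Write $A^{(q)}$ for the
  matrix obtained by raising each entry of $A$ to the $q$th power. The
  $\alpha_i$ have coefficients in~$K$, and therefore $D(A)^q=D(A^{(q)})$.

  Let $w=\lfloor n/2\rfloor$, and split $[m]$ into $w$ groups of sizes
  $m_1,\dots,m_w\geq\lfloor m/w\rfloor$. Let $X$ be the $w\times m$ matrix whose
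  entry $(i,j)$ is $x_j$ if $j$ belongs to the $i$th group and zero otherwise.
  Put
  \[
    A=\begin{pmatrix}X\\ \xi X\\ 0\end{pmatrix},\qquad
    Q=\begin{pmatrix}\xi I_w&-I_w&0\end{pmatrix},
  \]
  where the zero row and the zero column are present only if $n$ is odd. Then
  $QA=0$ and $QA^{(q)}=(\xi-\xi^q)X^{(q)}$, with $\xi-\xi^q\neq0$.

  The entries of $M=(Q\otimes I_p)VD(A)$ are linear forms in the~$x_j$, and
  $MU=0$. Let the rows of $\Pi\in K^{r'\times r}$ be a basis of the left kernel
  of~$U$. Comparing coefficients shows that $M=Y\Pi$ for some $wp\times r'$
  matrix $Y$ of linear forms. Now \eqref{eq:factor}, applied to $A^{(q)}$, gives
  \[
    (\xi-\xi^q)\,X^{(q)}\otimes I_p=(Q\otimes I_p)\,V\,D(A)^q\,U
    =Y\cdot\Pi\,D(A)^{q-1}U .
  \]
  So the columns of $X^{(q)}\otimes I_p$ belong to the graded submodule of
  $S^{wp}$ generated by the $r'$ columns of~$Y$, which have degree one. The
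  columns of $X^{(q)}\otimes I_p$ themselves generate a direct sum with $p$
  copies, for each group, of the ideal generated by the $x_j^q$ with $j$ in that
  group. We compare dimensions in every degree and form the Hilbert series. This
  gives
  \[
    p\sum_{i=1}^w\frac{1-(1-t^q)^{m_i}}{(1-t)^m}\ \leq\ \frac{r'\,t}{(1-t)^m}
    \qquad(0<t<1).
  \]
  Take $t=(w/m)^{1/q}$. Because of $m/w\geq2$, we have $m_i\geq\frac23m/w$, and
  hence $(1-t^q)^{m_i}\leq\exp(-\frac23)<\frac47$. With $n/3\leq w\leq n$, we
  arrive at
  \[
    \frac{r'}p\geq\frac37\,w\Bigl(\frac mw\Bigr)^{1/q}
    \geq\frac17\,n\Bigl(\frac mn\Bigr)^{1/q}.\qedhere
  \]
\end{proof}

As $n-1\geq n/7$, this completes the proof of Theorem~\ref{thm:main}.

\section{Summary of Results}\label{sec:6}

\begin{figure}
\begin{center}
  \renewcommand{\arraystretch}{1.3}
  \begin{tabular}{l|c|c}
    coefficient domain & $q$ & overhead per column \\\hline
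    $\set Z$, \ $\set Z_2$, \ $\set Z_{2^\ell}$, \
      $\set Z[\frac13,\frac15,\frac17]$ & $2$ & $n^{1/2}m^{1/2}$ \\
    $\set Z[\frac12]$, \ $\set Z_3$ & $3$ & $n^{2/3}m^{1/3}$ \\
    field with four elements & $4$ & $n^{3/4}m^{1/4}$ \\
    $\set Z[\frac12,\frac13]$, \ $\set Z[\frac12,\i]$, \ $\set Z_5$
      & $5$ & $n^{4/5}m^{1/5}$ \\
    $\set Z[\frac12,\frac13,\frac15]$, \ $\set Z_7$ & $7$ & $n^{6/7}m^{1/7}$ \\
    $\set Q$, \ $\set C$, \ any infinite field & $\infty$ & $n$
  \end{tabular}
\end{center}
\caption{The overhead of the format $(n,m,p)$ for $m\geq c$, $2\leq n\leq m$,
  and $p\geq m^c$, where $c=c(q,\varepsilon)$. The entries are correct up to a
  factor between $\frac17$ and $m^\varepsilon$.}\label{tab:1}
\end{figure}

Figure~\ref{tab:1} lists what Theorem~\ref{thm:main} says about some common
coefficient domains. The ring $\set Z[\frac12,\i]$, which appears in schemes of
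\cite{novikov25}, is admissible: its smallest residue field is $\set Z_5$, and
$0,\pm1,\pm\i$ are nodes. Unless $n$ is close to~$m$, different rows of the
table lead to different ranks.

\begin{corollary}\label{cor:separate}
  Let $0<\gamma<1$. Each of the following statements holds for all formats with
  $m\geq c$, $2\leq n\leq m^\gamma$, and $p\geq m^c$, where the constant $c$
  depends only on $\gamma$ and on the data in the statement.
  \begin{enumerate}
  \item[(a)] If $K$ is admissible and $q(K')<q(K)$, then
    $R_K(n,m,p)<R_{K'}(n,m,p)$. In particular,
    $R_{\set Z[1/2]}(n,m,p)<R_{\set Z_2}(n,m,p)$.
  \item[(b)] Given finitely many primes, every scheme of minimal rank over
    $\set Q$ has, for each of these primes, a coefficient whose denominator is
    divisible by it.
  \end{enumerate}
\end{corollary}
\begin{proof}
  For (a), let $\varepsilon=\frac12(1-\gamma)\bigl(1/q(K')-1/q(K)\bigr)$. Since
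  $m/n\geq m^{1-\gamma}$, Theorem~\ref{thm:main} for $K$ and
  Theorem~\ref{thm:lower} for $K'$ give
  $\Delta_{K'}/\Delta_K\geq m^\varepsilon/7$. This exceeds $1$ for large~$m$.
  For (b), apply (a) once for each prime, with $K=\set Q$ and with $K'$ the ring
  of fractions whose denominators are not divisible by that prime.
\end{proof}

For these formats, there are schemes from which $\frac12$ cannot be removed
without increasing the rank. No rational scheme of minimal rank can be obtained
by Hensel lifting and rational reconstruction from $\set Z_2$, $\set Z_3$,
or~$\set Z_5$. By contrast, not much is lost when a scheme over $\set Z_2$ fails
to lift, or lifts only with odd denominators.

\begin{corollary}\label{cor:lift}
  For every $\varepsilon>0$, there is a constant $c$ such that for $m\geq c$,
  $2\leq n\leq m$, and $p\geq m^c$,
  \[
    \Delta_{\set Z_2}(n,m,p)\leq\Delta_{\set Z}(n,m,p)
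    \leq m^\varepsilon\,\Delta_{\set Z_2}(n,m,p).
  \]
\end{corollary}
\begin{proof}
  The first inequality follows by reduction modulo~2. For the second, apply
  Theorem~\ref{thm:main} with $\varepsilon/2$ to both rings, and take $c$ so
  large that $m^{\varepsilon/2}\geq7$.
\end{proof}

As for merging, the proof of Theorem~\ref{thm:upper} uses only $O(\log m)$
schemes for given $n$ and~$m$, each with at most $m^c$ columns. Merging and
projecting them covers all formats $(n,m,p)$ with $p\geq m^c$. Over an
admissible ring, no scheme for any of these formats improves on the resulting
overhead by more than a factor $7m^\varepsilon$.

The constant $c$ from our proof grows at least exponentially in
$1/\varepsilon$, so we obtain no new records for small formats. The lower bounds
of Theorem~\ref{thm:lower} hold for every~$p$, but we have no matching upper
bound when $p$ is close to~$m$. We also have not decided whether there is a
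format whose rank over $\set Z_2$ is strictly smaller than its rank
over~$\set Z$. Corollary~\ref{cor:lift} only limits the size of such a gap for
long formats.

\end{document}
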